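# Linear Metric Elicitation by Comparing a Classifier with Its Complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can noisy comparisons of classifiers reveal a linear performance metric? The main theorem of Hiranandani, Boodaghians, Mehta and Koyejo bounds the error by $\sqrt2\,\epsilon+\frac2{k_0}\sqrt{2k_1\epsilon_\Omega}$, where $\epsilon$ is the search tolerance and $\epsilon_\Omega$ is the feedback noise. We give a short, self-contained proof of this guarantee under the same hypotheses, with smaller constants and fewer queries. Each query compares a threshold classifier with its complement, which reduces elicitation to ordinary bisection. Some change of procedure is necessary: we show by example that the stated bound is false for the original search. We also prove a corrected bound for that search.

## 1 Introduction

Metric elicitation, introduced in [1], recovers a user's classification metric from her preferences between pairs of classifiers. The main result there, Theorem 2, concerns linear metrics and a user who may answer wrongly when two classifiers have nearly equal value. Its proof characterizes the set of confusion matrices, shows that the metric is unimodal along the upper boundary of that set, and estimates how fast it falls away from its maximum.

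**Bisection in place of maximization:** A linear metric is determined by its optimal threshold $\bar\delta$. To test a candidate $t$, we show the user two classifiers that would tie if $\bar\delta$ were $t$. Their true difference in value is a multiple of $\bar\delta-t$, so one answer tells us on which side $\bar\delta$ lies. Taking the two classifiers to be complements makes the multiple large enough to overcome the noise.

**Example:** Ask a physician whether she would rather treat every patient or none. She prefers the first exactly when her treatment threshold is below the prevalence of the disease. We construct a similar question for every other value of $t$.

The contributions are the following.

- We prove the bound of [1, Theorem 2] with its hypotheses, oracle and noise model unchanged (Theorem 1). The proof uses the intermediate value theorem and one tail estimate. It needs no convexity or unimodality, and no result of [1].
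- We show that the theorem as printed, which refers to the particular search of [1], is false (Proposition 1). This is why Theorem 1 uses different queries.
- For the original search, we prove the stated bound without noise. With noise, we prove it up to a factor of four under a global density condition (Proposition 2).

## 2 Background

Let $(X,Y)$ have law $\mathbb P$ with $Y\in\{0,1\}$. Write $\eta=\mathbb P(Y=1\mid X)$ and $\zeta=\mathbb E\eta$. A classifier $h:\mathcal X\to[0,1]$ has confusion matrix
$$C(h)=(TP,TN)=\big(\mathbb E[h\eta],\ \mathbb E[(1-h)(1-\eta)]\big).$$
The classifier with threshold $u$ is $h_u=\mathbf 1[\eta\ge u]$. As in [1, Theorem 2], population quantities are available to the algorithm.

### 2.1 Linear Performance Metrics

The unknown metric is $\phi^*(h)=\langle\mathbf m^*,C(h)\rangle$, where $\mathbf m^*=(m_{11},m_{00})$ is a unit vector. Following [1], we take its entries to be nonnegative and treat decreasing metrics in Appendix B. Put $s=m_{11}+m_{00}\ge1$ and $\bar\delta=m_{00}/s$. Expanding the definition gives
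$$\phi^*(h)=m_{00}(1-\zeta)+s\,\mathbb E[h\,(\eta-\bar\delta)].\tag{1}$$
Thus $\bar\delta$ is the optimal threshold, as is familiar from cost-sensitive learning [2].

Conversely, $\mathbf m^*=\mathbf m(\bar\delta)$, where $\mathbf m(t)$ is the unit vector in the direction $(1-t,t)$. The polar angle $\theta(t)$ of this vector has derivative $1/(t^2+(1-t)^2)\le2$, so
$$\|\mathbf m(t)-\mathbf m(t')\|_2\le|\theta(t)-\theta(t')|\le2|t-t'|.\tag{2}$$

### 2.2 Problem Setup

**Definition 1 (Noisy oracle).** Given $h$ and $h'$, the oracle reports whether $\phi^*(h)>\phi^*(h')$. The response is correct if $|\phi^*(h)-\phi^*(h')|\ge\epsilon_\Omega$, and may be arbitrary otherwise.

**Assumption 1** (Assumption 1 of [1]). The law of $\eta$ has no atoms and gives positive mass to every nondegenerate subinterval of $[0,1]$.

**Assumption 2** (Assumption 4 of [1]). There are $k_1\ge k_0>0$ such that, for all $0<\nu\le\frac2{k_0}\sqrt{k_1\epsilon_\Omega}$, both $\mathbb P[\bar\delta-\nu\le\eta\le\bar\delta]$ and $\mathbb P[\bar\delta\le\eta\le\bar\delta+\nu]$ lie in $[k_0\nu,\,k_1\nu]$.

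The guarantee of [1, Theorem 2] is that, given $\epsilon>0$, elicitation with $O(\log\frac1\epsilon)$ queries returns $\hat{\mathbf m}$ with
$$\|\mathbf m^*-\hat{\mathbf m}\|_\infty\le\sqrt2\,\epsilon+\frac2{k_0}\sqrt{2k_1\epsilon_\Omega}.\tag{3}$$

## 3 Complementary Confusion Matrices

The points $C(h)$ and $C(1-h)$ are symmetric about $(\frac\zeta2,\frac{1-\zeta}2)$. We query such a pair lying on a level line of the candidate metric $\mathbf m(t)$. Define
$$G_u(t)=\mathbb E[(2h_u-1)(\eta-t)].$$
By (1), $G_u(t)=0$ says that $h_u$ and $1-h_u$ tie under $\mathbf m(t)$.

**Lemma 1.** *Under Assumption 1, for every $t\in[0,1]$ there is $u\in[0,1]$ with $G_u(t)=0$. Every such $u$ differs from $t$ and satisfies*
$$\phi^*(h_u)-\phi^*(1-h_u)=s\;\mathbb E|\eta-u|\;\frac{\bar\delta-t}{u-t}.\tag{4}$$

So $h_u$ is better than its complement exactly when $\bar\delta$ and $u$ lie on the same side of $t$.

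## 4 Algorithms

> **Algorithm A: Complement Bisection**
>
> 1. **Input:** $\epsilon>0$ and the oracle. Set $[a,b]=[0,1]$.
> 2. **While** $b-a>\epsilon$:
>    - Set $t=(a+b)/2$ and choose $u\in[0,1]$ with $G_u(t)=0$.
>    - Ask whether $h_u$ is preferred to $1-h_u$.
>    - If so, keep the half of $[a,b]$ on the same side of $t$ as $u$. Otherwise keep the other half.
> 3. **Output:** $\hat{\mathbf m}=\mathbf m\big((a+b)/2\big)$.

Finding $u$ costs no queries, and the algorithm does not need to know $\epsilon_\Omega$, $k_0$ or $k_1$.

**Boundary search.** For comparison, we recall Algorithm 1 of [1]. It maintains an interval of angles, initially $[0,\pi/2]$, where the angle $\theta$ stands for the classifier with threshold $\sin\theta/(\sin\theta+\cos\theta)$. Each round divides the interval into four equal cells. For each cell, it asks whether the right endpoint is preferred to the left ("up") or not ("down").

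After $j$ ups followed by $4-j$ downs, it keeps the left half if $j\le1$, the middle half if $j=2$, and the right half if $j\ge3$. For other patterns, a default rule selects one of these halves. Once the length is at most $\epsilon$, it outputs $(\cos\theta,\sin\theta)$ for an angle in the final interval.

## 5 Guarantees

Our main result establishes (3). All proofs are in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$, Algorithm A makes $\max\{0,\lceil\log_2\frac1\epsilon\rceil\}$ queries and returns $\hat{\mathbf m}$ with*
$$\|\mathbf m^*-\hat{\mathbf m}\|_\infty\le\|\mathbf m^*-\hat{\mathbf m}\|_2\le\epsilon+2\sqrt{\epsilon_\Omega/k_1}\le\sqrt2\,\epsilon+\frac2{k_0}\sqrt{2k_1\epsilon_\Omega}.$$

The argument in [1] shows that the oracle can distinguish a distant threshold from the optimal one. Boundary search, however, compares neighbouring grid points with each other. Their values can be close even when both are far from optimal, and this gap in the argument cannot be filled.

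**Proposition 1.** *Boundary search can violate (3) under Assumptions 1 and 2.*

*(i) Its error can exceed $1/2$ with $k_0=k_1\in[3,4]$ and with $\epsilon,\epsilon_\Omega$ arbitrarily small.*

*(ii) It can violate (3) even when $\eta$ is uniform on $[0,1]$ and $k_0=k_1=1$.*

Thus a bound of the form (3) for boundary search needs both a stronger hypothesis and a larger constant. These two changes suffice.

**Proposition 2.** *Suppose Assumption 1 holds. If $\epsilon_\Omega=0$, boundary search has $\|\mathbf m^*-\hat{\mathbf m}\|_2\le\epsilon$. If $\mathbb P[\eta\in I]\ge k_0|I|$ for every interval $I\subseteq[0,1]$, then for every $\epsilon_\Omega\geq 0$ it has*
$$\|\mathbf m^*-\hat{\mathbf m}\|_2\le\max\big\{\epsilon,\ 8\sqrt{2\epsilon_\Omega/k_0}\big\}.$$

## 6 Related Work

The model, the assumptions and the bound (3) come from [1]; see also the thesis [3]. Two ingredients of our proof appear there as well. One is the symmetry $h\mapsto1-h$. The other is the subtraction of the two bounds in Assumption 2 to find mass away from $\bar\delta$. Later work handles multiclass and quadratic metrics by searching within a ball of feasible confusion matrices or rates [4, 5]. Robertson, Zhang and Koyejo [6] treat random response errors by probabilistic bisection.

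Locating a trade-off through a point of indifference is classical in decision analysis [7]. Shao et al. [8] use bisection of this kind for policies when the user cannot distinguish close values, and Ge, Juba and Vorobeychik [9] use binary search to learn linear utilities from synthesized comparisons. We claim no novelty for that principle. What we add is the complementary pair, identity (4), and the resulting noise analysis under a purely local assumption. In the spirit of Proposition 1, Lobanov, Gasnikov and Krasnov [10] remark that golden-section search with adversarial comparison noise need not converge in its argument.

## 7 Conclusion

Comparing a threshold classifier with its complement gives the linear elicitation guarantee of [1] by plain bisection. The argument relies on linearity. It does not address the linear-fractional and finite-sample questions that [1] considers alongside its main theorem.

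## References

[1] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Performance metric elicitation from pairwise classifier comparisons. *AISTATS*, PMLR 89:371–379, 2019. arXiv:1806.01827.

[2] C. Elkan. The foundations of cost-sensitive learning. *IJCAI*, 2001.

[3] G. Hiranandani. *Classification Performance Metric Elicitation and its Applications*. PhD thesis, University of Illinois, 2021. arXiv:2208.09142.

[4] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Multiclass performance metric elicitation. *NeurIPS*, 2019.

[5] G. Hiranandani, J. Mathur, H. Narasimhan, O. Koyejo. Quadratic metric elicitation for fairness and beyond. arXiv:2011.01516.

[6] Z. Robertson, H. Zhang, S. Koyejo. Probabilistic performance metric elicitation. *NeurIPS Workshop on Human and Machine Decisions*, 2021.

[7] R. L. Keeney, H. Raiffa. *Decisions with Multiple Objectives*. Wiley, 1976.

[8] H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, M. R. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. *NeurIPS*, 2023. arXiv:2302.03805.

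[9] L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.

[10] A. Lobanov, A. Gasnikov, A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. arXiv:2402.09014.

## Appendix A: Proofs

The first two proofs form the whole argument for the main result. The last two concern only boundary search.

**Proof of Lemma 1.** *A tying pair exists and satisfies (4).*

Since $\eta$ has no atoms, $G_u(t)$ is continuous in $u$. It equals $\zeta-t$ at $u=0$ and $t-\zeta$ at $u=1$, so it vanishes for some $u$.

For such $u$, the affine function $G_u(\cdot)$ equals $0$ at $t$ and $\mathbb E|\eta-u|>0$ at $u$. Hence $u\ne t$ and $G_u(\bar\delta)=\mathbb E|\eta-u|\,\frac{\bar\delta-t}{u-t}$. By (1), the left side of (4) is $s\,G_u(\bar\delta)$. ∎

---

**Proof of Theorem 1.** *Algorithm A has error at most $\epsilon+2r$, where $r=\sqrt{\epsilon_\Omega/k_1}$.*

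The largest $\nu$ allowed in Assumption 2 is $2k_1r/k_0\ge r$. Subtracting the upper bound at $r$ from the lower bound at this $\nu$ shows that each of the events $\{\eta>\bar\delta+r\}$ and $\{\eta<\bar\delta-r\}$ has probability at least $2k_1r-k_1r=k_1r$. (This is trivial if $r=0$.) For any $u$, we have $|\eta-u|\ge r+|u-\bar\delta|$ on one of these events. Therefore
$$\mathbb E|\eta-u|\ge k_1r\,\big(r+|u-\bar\delta|\big).\tag{5}$$

Consider a round in which $d=|\bar\delta-t|>r$. By (5) and the triangle inequality,
$$d\;\mathbb E|\eta-u|\ \ge\ k_1r\big(rd+d\,|u-\bar\delta|\big)\ \ge\ k_1r^2\big(d+|u-\bar\delta|\big)\ \ge\ \epsilon_\Omega\,|u-t|.$$
Since $s\ge1$, the difference (4) is at least $\epsilon_\Omega$ in absolute value. The oracle is therefore correct, and the algorithm keeps the half on the side of $\bar\delta$.

Consequently $a$ never moves above $\bar\delta+r$, and $b$ never moves below $\bar\delta-r$. The final midpoint is within $\epsilon/2+r$ of $\bar\delta$, and (2) gives $\|\mathbf m^*-\hat{\mathbf m}\|_2\le\epsilon+2r$.

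The last inequality of the theorem holds because $2r=\frac2{k_1}\sqrt{k_1\epsilon_\Omega}$ and $k_1\ge k_0$. Each query halves the interval, which gives the count. ∎

**Remark 1.** Let $D=\min_{u\in[0,1]}\mathbb E|\eta-u|>0$. Since $|u-t|\le1$, identity (4) also shows that the oracle is correct whenever $|\bar\delta-t|>\epsilon_\Omega/D$. So the error is at most $\epsilon+2\epsilon_\Omega/D$, even without Assumption 2.

---

**Proof of Proposition 1.** *Boundary search can violate (3).*

In both examples, $X\in[0,1]$ and $\eta=X$.

(i) Let $0<\gamma\le1/100$ and $\epsilon=\epsilon_\Omega=\gamma$. Take
$$X\sim(1-\gamma)\,\mathrm{Unif}[0,\tfrac14]+\gamma\,\mathrm{Unif}[0,1],\qquad \mathbf m^*=(7,1)/\sqrt{50}.$$
Then $\bar\delta=1/8$ and Assumption 1 holds. Assumption 2 holds with $k_0=k_1=4-3\gamma$, because it only involves $\nu\le2\sqrt{\gamma/k_0}<1/8$.

The first round uses the thresholds $0,\ 1-\frac1{\sqrt2},\ \frac12,\ \frac1{\sqrt2},\ 1$. None lies in $(0,\frac14)$, and $\mathrm{Unif}[0,\frac14]$ has mean $\bar\delta$. That component therefore contributes zero to the expectation in (1) for all five classifiers. Their values differ by at most
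$$s\gamma\int_0^1|x-\tfrac18|\,dx\le\frac{\gamma}{\sqrt2}<\epsilon_\Omega.$$
The oracle may thus answer "up" four times, which confines the search to $[\pi/4,\pi/2]$. The error in the second coordinate is then at least $1/\sqrt2-1/\sqrt{50}>1/2$. The right side of (3) is at most $\sqrt2\gamma+2\sqrt\gamma<1/4$.

(ii) Let $X$ be uniform and $\mathbf m^*=(1,1)/\sqrt2$. For large $n$, put $g=\pi/2^n$, $\epsilon=g^2$ and $\epsilon_\Omega=0.9g^2$. Both assumptions hold with $k_0=k_1=1$. The angle $\pi/4+x$ has threshold $(1+\tan x)/2$. By (1), its value is a constant minus $\frac{\sqrt2}8\tan^2x$.

Let the oracle answer truthfully until the interval of offsets $x$ is $[-4g,4g]$. This interval is reached because truthful answers keep the middle half. From then on, let the oracle answer "up" on the first three cells and truthfully on the fourth. The right half is then kept in every round.

These answers are permitted. The cell length $\lambda$ runs through $2g,g,g/2,\dots$, and each of the first three cells $[x,x+\lambda]$ has $x\le4g-2\lambda$. Hence
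$$(x+\lambda)^2-x^2\le\lambda(8g-3\lambda)\le5g^2.$$
Since $\tan^2x=x^2+O(g^4)$ on $[-4g,4g]$, the value drops across such a cell by at most $\frac{5\sqrt2}8g^2+O(g^4)$. This is less than $\epsilon_\Omega$ for large $n$, because $5\sqrt2/8<0.89$.

The output has offset at least $4g-g^2$. Its first coordinate is therefore wrong by at least $(4g-g^2)/\sqrt2=\sqrt8\,g-O(g^2)$. The right side of (3) is $\sqrt{7.2}\,g+\sqrt2g^2$, which is smaller for large $n$. ∎

---

**Proof of Proposition 2.** *Boundary search retains the optimum until its interval is short.*

Suppose the current interval contains $\theta^*=\theta(\bar\delta)$ and has length $L\ge8\sqrt{2\epsilon_\Omega/k_0}$. By (2), each cell corresponds to an interval $I$ of thresholds with $|I|\ge L/8$. If $\bar\delta$ is not interior to $I$, then by (1) the endpoint nearer to $\bar\delta$ is better by
$$s\,\mathbb E\big[|\eta-\bar\delta|\,\mathbf 1[\eta\in I]\big]\ \ge\ k_0|I|^2/2\ \ge\ \epsilon_\Omega.$$
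So cells to the left of $\theta^*$ receive "up" and cells to the right receive "down". When $\epsilon_\Omega=0$, this holds for every $L$ under Assumption 1 alone, since the expectation is positive.

At most one cell has $\theta^*$ in its interior. Whatever the response there, the pattern is $j$ ups followed by downs, and $\theta^*$ lies in a cell adjacent to grid point $j$ (numbered from $0$). The retained half contains every such cell.

Thus $\theta^*$ is retained until the length is at most $\max\{\epsilon,8\sqrt{2\epsilon_\Omega/k_0}\}$. All later intervals lie inside that one, and the first inequality of (2) finishes the proof. ∎

## Appendix B: Monotonically Decreasing Case

Suppose the entries of $\mathbf m^*$ share an unknown sign. Then $|s|\ge1$ and $\mathbf m^*=\operatorname{sign}(s)\,\mathbf m(\bar\delta)$, and (1) and (5) still hold.

Let $u$ be the median of $\eta$. Since $\mathbb E[2h_u-1]=0$, the function $G_u$ is constant, so
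$$\phi^*(h_u)-\phi^*(1-h_u)=s\,\mathbb E|\eta-u|.$$
This is nonzero, and by (5) its absolute value is at least $k_1r^2=\epsilon_\Omega$. One query therefore reveals the sign of $s$.

If $s<0$, swap the two classifiers in every later query, which gives an oracle for $-\phi^*$, and negate the output. Theorem 1 then holds with one additional query.
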